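# The Price of Random Projections in Informative Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informative sensing is the problem of choosing $m$ noisy linear measurements that carry the most information about a signal with a known prior. Chang, Weiss and Freeman (2009) argued, from an approximation of the entropy, that random projections are nearly optimal for white signals, and that band-weighted random projections are nearly optimal for natural images.

We determine the worst-case price of randomness in this problem. For every prior of finite variance, a Gaussian matrix whose row covariance has the symmetries of the prior comes within $m/2+\log(1+I^*)+3$ nats of the optimum $I^*$. The constant $1/2$ is sharp, even for white stationary signals and uniformly random orthogonal projections.

We also show that the loss per measurement need not vanish when the coordinates are independent, identically distributed and symmetric. At every signal-to-noise ratio there are sparse priors of this kind on which an explicit matrix beats every orthogonally invariant random ensemble by $\Omega(m)$ nats.

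## 1 Introduction

### 1.1 Motivation

Should a linear encoder be learned, or is a random one as good? The InfoMax principle [Lin88] makes this question precise. Let $X\in\mathbb R^n$ satisfy $\mathbb E|X|^2<\infty$, and let $Z$ be an independent standard Gaussian vector. For an $m\times n$ matrix $A$ and a power budget $s>0$, put
$$I(A)=I(X;AX+Z),\qquad I^*=\sup\{I(A):\|A\|_F^2\le sm\}.$$
A random matrix is drawn independently of the signal and is known to the decoder, so its value is $\mathbb E\,I(A)$.

For a Gaussian prior, the optimum is given by principal components. For a white non-Gaussian prior, the covariance gives no guidance. Among orthogonal projections, the best is then the one whose output is closest to Gaussian in relative entropy.

Chang, Weiss and Freeman [CWF09] studied this problem under the name *informative sensing*. They concluded that random projections are nearly optimal for white sparse signals. For natural images, they proposed projections that are random within frequency bands and favour the low frequencies. When the number of measurements grows with the dimension, their calculation neglects all dependence beyond pairs of measurements. To our knowledge, two questions have remained open.

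1. How much information can suitably weighted random projections lose, for a general prior and an arbitrary number of measurements?
2. If the coordinates are i.i.d. and symmetric, and $m/n$ is fixed, is the loss $o(m)$?

### 1.2 Related Work

Carson et al. [CCR+12] characterize optimal designs by first-order conditions and optimize them numerically. The closest rigorous comparison with the optimum is due to Reeves [Ree17]. He bounds the loss of an i.i.d. Gaussian matrix by the relative entropy between its output and a Gaussian. This gives near-optimality when the projections are nearly Gaussian, but that relative entropy can be arbitrarily large per measurement.

For i.i.d. priors, Wu and Verdú [WV12] show that Gaussian matrices attain the optimal low-noise phase transition. The limiting mutual information of several random ensembles has been computed or predicted [TCVS13, BMMK18, RP19]. Those formulas evaluate an ensemble and do not bound the best matrix. Jalal et al. [JKDP21] allow arbitrary priors. They prove near-optimality of Gaussian measurements for recovery, up to multiplicative losses in the number of measurements.

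**Techniques.** The potential in Section 3 is a relative of the energies used in projection theorems for fractal dimension [Kau68, FH97]. Lower bounds on mutual information through pairwise affinities appear in Haussler and Opper [HO97], and the second bound in Lemma 5.3 is an instance of their argument. The factor $e^m$ in Nikolov's rounding for determinant maximization [Nik15] is an analogue of our half nat.

Our counterexample uses Kerdock bases [CS73, CCKS97], which are already familiar as sensing matrices [CHJ10]. Its analysis uses the contraction criterion of Nualart and Peccati [NP05] and the chaining argument behind group privacy [DR14].

### 1.3 Our Contribution

We answer both questions.

**The worst-case price is half a nat per measurement** (Theorem 9.1). For every prior there is a covariance $\Sigma$, invariant under all orthogonal symmetries of the prior, such that independent $N(0,\Sigma)$ rows lose at most $m/2+\log(1+I^*)+3$ nats. The bound holds for all $m,n,s$ and needs no independence, smoothness or concentration. With four times the power, the term $m/2$ disappears.

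For a stationary image prior, the rows are stationary Gaussian noise. For i.i.d. symmetric coordinates, they are white noise. A matching example shows that the constant $1/2$ cannot be improved.

**Random projections are not asymptotically optimal for i.i.d. symmetric priors** (Theorem 9.2). Fix any signal-to-noise ratio and any bounded symmetric jump distribution. Every sufficiently sparse compound Poisson prior with these jumps is a counterexample, at a suitable measurement rate $\alpha=m/n$. The gain is at least $\alpha$ nats per measurement.

This gain is small, but it persists as the dimension grows. We do not decide whether the loss is $o(m)$ for particular priors such as the Laplace distribution, although the first theorem applies to them. All designs in this paper are non-adaptive, and we make no claim about the running time needed to find $\Sigma$ for a general prior.

### 1.4 Organization of the Paper

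Section 2 collects standard facts. Section 3 describes the two designs, and Section 4 sketches their analysis. Section 5 compares mutual information with a concave potential. Section 6 bounds the value of uniformly random projections. Sections 7 and 8 analyze the Kerdock design. Section 9 states and proves the main theorems. One calculation is deferred to Appendix A.

## 2 Preliminaries

Logarithms are natural, $h$ is differential entropy, and $\gamma$ is the standard Gaussian measure. The letter $Z$ denotes an independent standard Gaussian of the appropriate dimension. We write $D(Y)=\mathrm{KL}(\mathrm{law}(Y)\,\|\,\gamma)$.

A vector is *white* if it has mean zero and identity covariance. Put $\theta=s/(1+s)$. If $X$ is white and $WW^T=I_m$, then
$$I(\sqrt s\,W)=\frac m2\log(1+s)-D(Y_W),\qquad Y_W=\sqrt\theta\,WX+\sqrt{1-\theta}\,Z. \tag{1}$$
A *Haar projection* is a uniformly random $W$ with orthonormal rows.

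**Fact 2.1** (Donsker–Varadhan). We have $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$. The supremum of the right side over bounded Lipschitz $f$ equals the left side.

**Fact 2.2** ([PP09]). If $X$ has finite moments of all orders, then $I(A)$ is a concave, nondecreasing function of $A^TA$.

An *invariant ensemble* is a random $A$ such that $\mathbb E\|A\|_F^2\le sm$ and $AO$ has the law of $A$ for every orthogonal $O$. Scaled Haar projections and i.i.d. Gaussian matrices are examples.

**Lemma 2.3.** Let $m\le n$, and let $X$ have finite moments of all orders. Every invariant ensemble satisfies $\mathbb E\,I(A)\le\mathbb E\,I(\sqrt s\,W)$, where $W$ is Haar.

*Proof.* By invariance, $A$ has the law of $BQW$ with independent factors, where $B$ is $m\times m$ and $Q$ is uniform in $O(m)$. The conditional mean of $W^TQ^TB^TBQW$ given $W$ is $s'W^TW$ with $s'\le s$. Apply Fact 2.2. ∎

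**Hermite expansions.** For a power series $f(\xi)$ on $\mathbb R^d$, let $\mathcal Hf$ be obtained by replacing each monomial with the corresponding monic Hermite polynomial. Let $f_j$ be the part of degree $j$, and put
$$\|f\|=\|\mathcal Hf\|_{L^2(\gamma)},\qquad \|f\|_{[R]}=\sum_jR^j\|f_j\|.$$
We use the following standard facts. See [Jan97], and [Pis86] for (H4).

- **(H1)** $\|\langle T,\xi^{\otimes j}\rangle\|^2\le j!\|T\|_F^2$, with equality for symmetric $T$. Consequently, $\|fg\|_{[R]}\le\|f\|_{[2R]}\|g\|_{[2R]}$.
- **(H2)** For polynomials, $\nabla\mathcal Hf=\mathcal H\nabla f$ and $\mathcal Hf\cdot\mathcal Hg=\sum_{r\ge0}\frac1{r!}\mathcal H\langle\nabla^rf,\nabla^rg\rangle$.
- **(H3)** For $q\ge2$, hypercontractivity gives $\|\mathcal Hf\|_{L^q}\le\|f\|_{[\sqrt q]}$.
- **(H4)** For $q\ge2$, $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\||\nabla F|\|_{L^q}$, with $C$ universal.
- **(H5)** If $Y$ has density $L\in L^2(\gamma)$ relative to $\gamma$, then $L=\mathcal H\psi$ for $\psi(\xi)=\mathbb Ee^{\langle\xi,Y\rangle-|\xi|^2/2}$. The density of $\lambda Y+\sqrt{1-\lambda^2}Z$ is $U_\lambda L$, where the Ornstein–Uhlenbeck operator $U_\lambda$ multiplies degree $j$ by $\lambda^j$.

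**Fact 2.4** ([CS73, CCKS97]). If $d\ge4$ is a power of $4$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$.

We list these vectors as $w_1,\dots,w_N$, where $N=d(d+2)/2$.

## 3 The Designs

Let $X'$ be an independent copy of $X$. For $\Sigma\succeq0$, define
$$\Lambda(\Sigma)=-\mathbb E_X\log\mathbb E_{X'}\big(1+(X-X')^T\Sigma(X-X')\big)^{-m/2}.$$
Let $\mathcal G$ be the group of orthogonal maps preserving the law of $X$.

> **Design 1: Weighted random projections.**
> 1. Choose $\Sigma_*$ maximizing $\Lambda$ among $\mathcal G$-invariant positive semidefinite matrices of trace $s$.
> 2. Output a matrix $G$ with $m$ independent $N(0,\Sigma_*)$ rows.

This design meets the power budget in expectation. Symmetry often leaves few parameters:

- If $X$ is stationary on a periodic grid, then $\Sigma_*$ is diagonal in the Fourier basis.
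- If the law of $X$ is invariant under signed permutations within bands of coordinates, then $\Sigma_*$ is diagonal with one weight per band. A row may involve several bands.
- If the coordinates are i.i.d. and symmetric, then $\Sigma_*=(s/n)I$.

The second design has rate $\alpha=d/N=2/(d+2)$ and dimensions $m=\ell d$, $n=\ell N$.

> **Design 2: Kerdock blocks.**
> 1. Form $W_0=\sqrt\alpha\,[w_1\ \cdots\ w_N]$, which has orthonormal rows.
> 2. Output the block-diagonal matrix with $\ell$ copies of $\sqrt s\,W_0$.

The block size $d$ is chosen from the prior and stays fixed as $\ell\to\infty$.

## 4 Proof Sketch

The rank constraint on $A^TA$ prevents us from averaging an optimal design over the symmetries of the prior. The potential $\Lambda$ removes this obstacle.

**Theorem** (informal statement of Lemmas 5.1–5.3). *The potential is concave. Up to a logarithmic term, it bounds the information of every matrix. Gaussian rows attain it up to $m/2$.*

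We can therefore pass from an optimal matrix to $\Lambda$, average, and return to a random matrix.

For the counterexample, (1) tells us to compare distances from the Gaussian. A sparse signal produces an output that is a sum of random columns, or *spikes*, plus noise. In our regime, the lower bound on relative entropy for a Haar projection has one positive term for each Hermite degree $4,6,8,\dots$.

The fourth moments of the Kerdock vectors are exactly rotation invariant. Their degree-four term therefore reflects only a fluctuation of the total energy. We can remove it by conditioning on the spike amplitudes.

**Theorem** (informal statement of Theorem 8.1). *Given the amplitudes, a Kerdock block pays only for degrees $6,8,\dots$.*

For a suitable parameter $u$, conditioning costs $u/4$ per block, while the removed term is $u^2/24$. The Kerdock design wins when $u>6$.

This comparison needs the entropy of a $d$-dimensional vector to additive error $o(1)$. We first replace spikes by Gaussians one at a time to control the tails of the density. Ornstein–Uhlenbeck smoothing then reduces the problem to finitely many Hermite degrees.

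## 5 From Mutual Information to a Concave Potential

**Lemma 5.1.** The function $\Lambda$ is finite, continuous, nondecreasing and concave, with $\Lambda(0)=0$. The matrix $\Sigma_*$ maximizes it over all $\Sigma\succeq0$ of trace at most $s$.

*Proof.* By Jensen's inequality, the outer integrand lies between $0$ and $\frac m2\|\Sigma\|\,\mathbb E_{X'}|X-X'|^2$. This gives finiteness and continuity. Monotonicity is immediate.

For each $v$, the function $(1+v^T\Sigma v)^{-m/2}$ is log-convex in $\Sigma$. Mixtures of log-convex functions are log-convex by Hölder's inequality, so $\Lambda$ is concave.

Finally, $\Lambda(O\Sigma O^T)=\Lambda(\Sigma)$ for $O\in\mathcal G$. Averaging a maximizer over this compact group gives an invariant maximizer. ∎

**Lemma 5.2.** For every $m\times n$ matrix $A$, writing $\Lambda=\Lambda(A^TA/m)$,
$$I(A)\le\Lambda+\log(1+\Lambda)+3.$$

*Proof.* Let $\mu$ be the law of $X$. Given $X=x$, draw $U$ from the probability measure proportional to
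$$\big(1+|A(x-u)|^2/m\big)^{-m/2}\mu(du).$$
Put $\Delta=|A(X-U)|^2/m$. Then
$$0\le I(X;U)\le\mathbb E\,\mathrm{KL}(P_{U|X}\|\mu)=\Lambda-\frac m2\mathbb E\log(1+\Delta). \tag{2}$$
With $V=A(X-U)+Z$, the chain rule gives
$$I(A)\le I(X;U)+I(X;AX+Z\mid U)\le I(X;U)+h(V)-h(Z).$$

Let $K=\lceil m\log(1+\Delta)\rceil$. We have $\mathbb E[|V|^2\mid K]\le me^{K/m}$. The maximum entropy property of the Gaussian therefore gives
$$h(V)\le H(K)+h(V\mid K)\le H(K)+h(Z)+\tfrac12\mathbb EK.$$
A nonnegative integer variable satisfies $H(K)\le1+\log(1+\mathbb EK)$. By (2),
$$\mathbb EK\le1+m\,\mathbb E\log(1+\Delta)\le1+2\Lambda.$$
Combining these bounds yields $I(A)\le\Lambda+\frac32+\log(2+2\Lambda)$. ∎

**Lemma 5.3.** If $G$ has $m$ independent $N(0,\Sigma)$ rows, then
$$\mathbb E\,I(G)\ge\max\{\Lambda(\Sigma)-m/2,\ \Lambda(\Sigma/4)\}.$$

*Proof.* For fixed $G$, let $k(x,y)=e^{-\beta|y-Gx|^2/2}$. Apply Fact 2.1 to the joint law of signal and measurement and to the product of its marginals, with
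$$f(x,y)=\log\frac{k(x,y)}{\mathbb E\,k(X',y)}.$$
This gives
$$\mathbb E\,I(G)\ge-\mathbb E\log\mathbb E_{X'}\exp\Big(-\frac\beta2\big(|Z+G(X-X')|^2-|Z|^2\big)\Big).$$
Given $X,X'$, the vector $G(X-X')$ is $N(0,\Delta I_m)$, where $\Delta=(X-X')^T\Sigma(X-X')$.

For $\beta=1$, take the factor $e^{|Z|^2/2}$ out of the logarithm, at a cost of $m/2$. Move the expectation over $G$ inside by Jensen's inequality, and use
$$\mathbb E_Ge^{-|Z+G(X-X')|^2/2}=(1+\Delta)^{-m/2}e^{-|Z|^2/(2+2\Delta)}\le(1+\Delta)^{-m/2}.$$
This proves the first bound.

For $\beta=1/2$, move the expectations over both $G$ and $Z$ inside. The exponential has mean $\mathbb E_Ge^{-|G(X-X')|^2/8}=(1+\Delta/4)^{-m/2}$, which proves the second. ∎

## 6 Analysis of Haar Projections

We first give a prior on which the half nat is lost.

**Lemma 6.1.** For every $\varepsilon>0$ there are $q$ and $s$ with the following property. For all large $m$, some white $X\in\mathbb R^{qm}$, invariant under cyclic shifts and coordinate sign changes, satisfies
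$$\mathbb E\,I(\sqrt s\,W)\le I^*-(\tfrac12-\varepsilon)m\qquad\text{for Haar }W.$$

*Proof.* Choose a residue class modulo $q$ uniformly. Let $X$ have independent $N(0,q)$ entries on that class and zeros elsewhere. This prior has the stated properties.

Partition the coordinates into consecutive groups of size $q$, and measure $\sqrt{s/q}$ times each group sum. The noiseless output is $N(0,sI_m)$, so $I^*\ge\frac m2\log(1+s)$.

For Haar $W$, conditioning on the residue class gives
$$\mathbb E\,I(\sqrt s\,W)\le\log q+\tfrac12\mathbb E\log\det(I+sq\,W_1^TW_1),$$
where $W_1$ consists of $m$ columns of $W$. Write $W=(\Gamma\Gamma^T)^{-1/2}\Gamma$, with $\Gamma$ a standard Gaussian matrix. Then
$$W_1^TW_1\preceq\Gamma_1^T\Gamma_1/\lambda_{\min}(\Gamma\Gamma^T).$$

As $m\to\infty$, we have $\lambda_{\min}(\Gamma\Gamma^T)/(qm)\to c_q=(1-q^{-1/2})^2$. The matrix $\Gamma_1^T\Gamma_1/m$ has norm tending to $4$. Its spectral distribution tends to the Marchenko–Pastur law $\pi$ of ratio one, which satisfies $\int\log x\,d\pi=-1$ [BS10]. The log-determinant is always at most $m\log(1+sq)$, so
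$$\limsup_{m\to\infty}\frac1m\mathbb E\,I(\sqrt s\,W)\le\frac12\int\log(1+sx/c_q)\,d\pi(x).$$
As $s\to\infty$, the right side is $\frac12\log s-\frac12-\frac12\log c_q+o(1)$. Choose $q$ large and then $s$ large. ∎

For i.i.d. priors, we use the non-Gaussianity visible in the back-projection $W^TY_W$.

**Lemma 6.2.** Let $X$ have i.i.d. coordinates with a fixed law of mean zero and variance one. Let $W$ be Haar, with $m/n=\alpha\in(0,1)$ fixed. Then
$$\liminf_{n\to\infty}\frac1n\mathbb E\,D(Y_W)\ge D(S),\qquad S=\sqrt{\alpha\theta}\,X_1+\sqrt{1-\alpha\theta}\,Z.$$

*Proof.* Let $P$ be the law of $(W,Y_W)$. Let $Q$ be the law of $(W,Y)$ with $Y\sim\gamma$ independent of $W$. Then $\mathbb E\,D(Y_W)=\mathrm{KL}(P\|Q)$. Consider the statistic $\omega=\sqrt n\,W^TY/|Y|$.

Under $P$, the cosine of the angle between $\omega$ and $X$ is $\langle Y,WX\rangle/(|Y||X|)$. It tends to $\sqrt{\alpha\theta}$ in probability. Given $X$, the law of $\omega$ is invariant under rotations fixing $X$. We can therefore couple it with a standard Gaussian $Z'$, independent of $X$, so that
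$$n^{-1/2}\big|\omega-\sqrt{\alpha\theta}\,X-\sqrt{1-\alpha\theta}\,Z'\big|\to0$$
in probability. For bounded Lipschitz $f$ and $\varepsilon>0$, the event
$$E=\Big\{\frac1n\sum_if(\omega_i)\ge\mathbb Ef(S)-\varepsilon\Big\}$$
thus has $P(E)\to1$.

Under $Q$, we can write $\omega=\sqrt n\,Z'/|Z'|$. The event $\big||Z'|-\sqrt n\big|\le10$ is independent of $\omega$ and has probability at least $1/2$. For large $n$, Chernoff's bound gives
$$Q(E)\le2\exp\big(-n[\mathbb Ef(S)-2\varepsilon-\log\mathbb Ee^{f(Z)}]\big).$$
Now use $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Let $\varepsilon\to0$, and optimize over $f$ by Fact 2.1. ∎

## 7 Controlling the Tails of the Output Density

In this section and the next, $d\to\infty$ through powers of $4$. Define
$$T_j=\frac1N\sum_iw_i^{\otimes j},\qquad M_j(\xi)=\langle T_j,\xi^{\otimes j}\rangle,\qquad\mathcal J=\{6,8,10,\dots\}.$$
The symbol $\otimes_r$ denotes contraction of $r$ pairs of indices.

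**Lemma 7.1.** We have $M_2=|\xi|^2/d$ and $M_4=3|\xi|^4/(d(d+2))$. For $j\in\mathcal J$ and $0<r<j$,
$$d^2\|T_j\|_F^2\le3,\qquad d^2\|T_j\|_F^2\to2,\qquad\|T_j\otimes_rT_j\|_F\le4d^{-5/2}.$$

*Proof.* The formula for $M_2$ holds for any union of orthonormal bases. For even $j$,
$$\|T_j\|_F^2=\frac{1+\frac12d^{2-j/2}}N.$$
This proves both claims about the norm.

Let $T$ be the average of $v^{\otimes4}$ over the unit sphere. The three numbers $\|T_4\|_F^2$, $\langle T_4,T\rangle$ and $\|T\|_F^2$ all equal $3/(d(d+2))$. Hence $T_4=T$, which gives $M_4$.

Let $\rho$ be the Gram matrix of the $w_i$, and let $\rho^{\circ l}$ be its entrywise power. We have $\|\rho\|_{\rm op}=N/d$, and $\|\rho^{\circ l}\|_F^2\le N^2/d$ for $l\ge1$. For $l\ge3$, we also have $\|\rho^{\circ l}\|_{\rm op}\le2$. This follows from row sums when $l$ is even, and from $\rho^{\circ l}=I+d^{-(l-1)/2}(\rho-I)$ when $l$ is odd. Since $\max(r,j-r)\ge3$,
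$$\|T_j\otimes_rT_j\|_F^2=N^{-4}\operatorname{tr}\big[(\rho^{\circ r}\rho^{\circ(j-r)})^2\big]\le\frac4{N^2d}\le\frac{16}{d^5}.\qquad∎$$

Let $v$ be uniform on $\{\pm w_i\}$. By (H5), the density of $av+\sqrt{1-a^2/d}\,Z$ relative to $\gamma$ is $\mathcal H\psi_a$, where
$$\psi_a(\xi)=e^{-a^2M_2(\xi)/2}\,\frac1N\sum_i\cosh(a\langle w_i,\xi\rangle).$$

**Lemma 7.2** (One spike). Suppose $|a|\le C_0$, and put $\phi_a=\sum_{j\in\mathcal J}a^jM_j/j!$. There are $c,C>0$, depending only on $C_0$, such that for large $d$ and $1\le R\le\sqrt{\log d}$,
$$\|\phi_a\|_{[R]}\le e^{CR^2}d^{-1},\qquad\|\psi_a-1-\phi_a\|_{[R]}\le e^{CR^2}d^{-3/2}. \tag{3}$$
Moreover,
$$\|\mathcal H\psi_a-1\|_{L^q}\le C\sqrt q/d\qquad(2\le q\le c\log d). \tag{4}$$

The proof is in Appendix A.

**Definition 7.3.** Let $v_1,v_2,\dots$ be independent copies of $v$. A sequence of vectors
$$Y=\sum_{l=1}^ka_lv_l+\sigma Z,\qquad\sigma^2=1-\frac1d\sum_la_l^2,$$
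with deterministic amplitudes is *admissible* if, for some constant $C_0$, we have $1\le k\le C_0d$, $|a_l|\le C_0$ and $\sigma^2\ge1/C_0$.

Constants below may depend on $C_0$.

**Lemma 7.4.** The density $L$ of an admissible $Y$ relative to $\gamma$ satisfies
$$\mathbb E_\gamma\min(L,d)^2=O(1),\qquad\mathbb E_\gamma(L-d)_+=d^{-\omega(1)}.$$

*Proof.* Let $P_l$ be the law obtained by keeping the first $l$ spikes and replacing each other spike $a_iv_i$ with an independent $N(0,a_i^2I/d)$ vector. Thus $P_0=\gamma$, and $P_k$ is the law of $Y$.

Put $\tau_l^2=\sigma^2+a_l^2/d$. The laws $P_l$ and $P_{l-1}$ arise by adding the same independent vector to $a_lv_l+\sigma Z$ and to $\tau_lZ$. After division by $\tau_l$, the likelihood ratio of these last two vectors is $\mathcal H\psi_{a_l/\tau_l}$.

Let $t>0$ and $2\le q\le c\log d$. Use (4) and the inequality $(x-b)_+\le|x|^q/b^{q-1}$. For every event $E$,
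$$P_l(E)-e^{t/k}P_{l-1}(E)\le\mathbb E_\gamma\big(\mathcal H\psi_{a_l/\tau_l}-1-t/k\big)_+\le\frac tk\Big(\frac{C\sqrt q}t\Big)^q.$$
Iterating over $l$ and taking $E=\{L>e^t\}$ gives
$$\mathbb E_\gamma(L-e^t)_+\le te^t(C\sqrt q/t)^q.$$

Choose $q=ct$. There are constants $c',t_0>0$ such that the right side is at most $t^{-c't}$ for $t_0\le t\le\log d$. Taking $t=\log d$ proves the second claim. The first follows from
$$\mathbb E_\gamma\min(L,d)^2\le2\int_0^d\mathbb E_\gamma(L-x)_+\,dx\le2e^{t_0}+2\int_{t_0}^\infty e^tt^{-c't}\,dt.\qquad∎$$

## 8 Entropy of a Sum of Spikes

**Theorem 8.1.** Let $Y$ be admissible, and suppose that $d^{-1}\sum_la_l^j\to c_j$ for every $j\in\mathcal J$. Then
$$\limsup D(Y)\le\sum_{j\in\mathcal J}\frac{c_j^2}{j!}.$$

*Proof.* Let $L$ be the density of $Y$ relative to $\gamma$. Put
$$f_j=\frac{\sum_la_l^j}{j!}M_j,\qquad F_j=\mathcal Hf_j,\qquad V_j=\frac{2c_j^2}{j!},\qquad V=\sum_{j\in\mathcal J}V_j.$$
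Admissibility gives $V<\infty$. Lemma 7.1 gives $\|f_j\|^2\to V_j$.

**Low degrees.** Fix a degree cutoff $\kappa$. By (H5), $L=\mathcal H\prod_l\psi_{a_l}$.

Work modulo degrees above $\kappa$. By (H1), multiplication is then bounded by a constant depending only on $\kappa$. The formal series for $\log(1+f)$ and $e^f$ terminate when $f(0)=0$. Thus (3) gives
$$\log\prod_l\psi_{a_l}=\sum_l(\psi_{a_l}-1)+O(k/d^2)=\sum_{j\le\kappa}f_j+O(d^{-1/2}).$$
For a multi-index $b=(b_j)_{j\in\mathcal J}$, write $f^b=\prod_jf_j^{b_j}$. We obtain, in $L^2(\gamma)$,
$$L_{\le\kappa}=\sum_{b:\ \sum_jjb_j\le\kappa}\frac{\mathcal Hf^b}{b!}+o(1). \tag{5}$$

We claim that
$$F_j\,\mathcal Hf^b=\mathcal Hf^{b+e_j}+b_jV_j\,\mathcal Hf^{b-e_j}+o(1). \tag{6}$$
Expand the left side by (H2) and the Leibniz rule. The term with no contraction is the first term on the right. Contracting $f_j$ completely with one of the $b_j$ copies of itself gives the second.

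Every other term contracts $f_j$ with some factor $f_{j'}$ in $r\ge1$ indices, where $r<j$ or $r<j'$. Their coefficient tensors $T,T'$ satisfy
$$\|T\otimes_rT'\|_F^2=\langle T\otimes_{j-r}T,\ T'\otimes_{j'-r}T'\rangle=O(d^{-1/2})$$
by Lemma 7.1. The remaining factors have bounded norm, so Cauchy–Schwarz proves (6).

Equation (6) is the recurrence for the Hermite polynomials $\mathrm{He}_l(\,\cdot\,;V_j)$ of variance $V_j$. By induction, using (H3) to multiply error terms,
$$\mathcal Hf^b=\prod_j\mathrm{He}_{b_j}(F_j;V_j)+o(1).$$
The left side has mean zero for $b\ne0$. It follows that all joint moments of the $F_j$ converge to those of independent variables $\zeta_j\sim N(0,V_j)$.

By (5), $L_{\le\kappa}$ therefore converges in distribution under $\gamma$ to
$$p_\kappa=\sum_{b:\ \sum_jjb_j\le\kappa}\ \prod_j\frac{\mathrm{He}_{b_j}(\zeta_j;V_j)}{b_j!}.$$
As $\kappa\to\infty$, these sums converge in $L^2$ to $L_\infty=\exp(\sum_j\zeta_j-V/2)$.

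**High degrees.** Choose a constant $\lambda<1$ so close to one that the amplitudes $a_l/\lambda$ define another admissible sequence $Y'$. Let $L'$ be its density. Then $L=U_\lambda L'$. Put
$$\widehat L=U_\lambda\min(L',d),\qquad B=(L'-d)_+,\qquad\delta=\mathbb E_\gamma B.$$
Lemma 7.4 gives
$$\delta=d^{-\omega(1)},\qquad\|\widehat L\|_{L^2}\le C,\qquad\|\widehat L_{>\kappa}\|_{L^2}\le C\lambda^\kappa.$$

Let $p$ be one of the $d^{O(\kappa)}$ normalized Hermite polynomials of degree at most $\kappa$. Since $0\le B\le L'$ and $|Y'|\le Cd+|Z|$,
$$|\mathbb E_\gamma Bp|\le\sqrt{\delta\,\mathbb E\,p(Y')^2}\le\sqrt\delta\,d^{O(\kappa)}.$$
Hence $\|\widehat L_{\le\kappa}-L_{\le\kappa}\|_{L^2}\to0$.

Letting first $d\to\infty$ and then $\kappa\to\infty$ shows that $\widehat L$ converges in distribution to $L_\infty$. The $L^2$ bound gives uniform integrability of $\widehat L\log\widehat L$, so
$$\mathbb E_\gamma\widehat L\log\widehat L\to\mathbb E\,L_\infty\log L_\infty=V/2.$$

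**The discarded mass.** We have $L=\widehat L+U_\lambda B$. Convexity of relative entropy and data processing give
$$D(Y)\le\mathbb E_\gamma\widehat L\log\frac{\widehat L}{1-\delta}+\mathbb E_\gamma B\log\frac B\delta,$$
where the last term is zero if $\delta=0$. Since $\log L'(y)\le Cd+|y|^2/2$, Cauchy–Schwarz bounds that term by $\delta\log(1/\delta)+\sqrt\delta\,d^{O(1)}=o(1)$. Thus $\limsup D(Y)\le V/2$. ∎

## 9 Putting it All Together

**Theorem 9.1** (The worst-case price). Let $X\in\mathbb R^n$ have finite variance, and let $m\ge1$ and $s>0$. Put $\bar I=I^*-\log(1+I^*)-3$. The matrix $G$ of Design 1 satisfies
$$\mathbb E\,I(G)\ge\bar I-\frac m2,\qquad\mathbb E\,I(G)\ge\frac{\bar I}4,\qquad\mathbb E\,I(2G)\ge\bar I.$$

Conversely, for every $\varepsilon>0$ there are $s$ and $q$ such that, for all large $m$, some white stationary prior on $\mathbb R^{qm}$ makes both Design 1 and every invariant ensemble lose at least $(\frac12-\varepsilon)m$ nats.

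*Proof.* Write $\Lambda_*=\Lambda(\Sigma_*)$. Lemmas 5.1 and 5.2 give $I^*\le\Lambda_*+\log(1+\Lambda_*)+3$. If $\Lambda_*\le I^*$, this implies $\Lambda_*\ge\bar I$. Otherwise the same conclusion is immediate.

Apply Lemma 5.3 to $\Sigma_*$ and to $4\Sigma_*$. Concavity gives $\Lambda(\Sigma_*/4)\ge\Lambda_*/4$, and the three bounds follow.

The converse follows from Lemmas 6.1 and 2.3. For that prior, the only invariant covariances are multiples of the identity, so Design 1 is itself an invariant ensemble. ∎

Let $\nu$ be a symmetric distribution with bounded support and variance one, and write $\nu_j$ for its moments. Let $\mu_\eta$ be the law of
$$\eta^{-1/2}(J_1+\dots+J_K),\qquad K\sim\mathrm{Poisson}(\eta),$$
where the jumps $J_l\sim\nu$ are independent of each other and of $K$. This law is symmetric, has variance one, and puts mass at least $1-\eta$ at zero.

**Theorem 9.2** (Random projections are not optimal). Fix $s>0$ and $\nu$ as above. For every sufficiently small $\eta$ there is a block size $d$, with rate $\alpha=2/(d+2)=\Theta(\eta)$, for which the following holds. Let $X$ have i.i.d. coordinates of law $\mu_\eta$, and let $m=\ell d$ and $n=\ell N$. For all large $\ell$, the matrix $A_0$ of Design 2 satisfies
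$$I(A_0)\ge\mathbb E\,I(A)+\alpha m$$
for every invariant ensemble $A$.

*Proof.* Put $z=\theta\alpha/\eta$ and $u=\theta z\nu_4$. Choose $d$ to be the largest power of $4$ for which $u\ge12$. Then $12\le u<48$, and $d\to\infty$ as $\eta\to0$.

Let $Y=Y_{W_0}$ be the output of one block, and let $S$ be as in Lemma 6.2. We will prove
$$\liminf_{\eta\to0}\big(N\,D(S)-D(Y)\big)\ge3. \tag{7}$$
It suffices to consider sequences along which $z$ converges. In limits below, $z$ and $u$ denote their limiting values.

**The Haar bound.** The variable $S$ is a sum of $\mathrm{Poisson}(\eta)$ jumps $\sqrt zJ_l$ and Gaussian noise of variance $1-\eta z$. Its density relative to $\gamma$ is, pointwise, $1+\eta f+o(\eta)$, where
$$f(x)=\mathbb Ee^{\sqrt zJx-zJ^2/2}-1-\frac z2(x^2-1)=\sum_{j\in\{4\}\cup\mathcal J}\frac{\nu_jz^{j/2}}{j!}\mathrm{He}_j(x).$$
Fatou's lemma, applied to the nonnegative function $x\log x-x+1$ of the density, gives $\liminf D(S)/\eta^2\ge\frac12\mathbb E_\gamma f^2$. Since $N\eta^2/2\to\theta^2/z^2$,
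$$\liminf N\,D(S)\ge\frac{u^2}{24}+\frac{\theta^2}{z^2}\sum_{j\in\mathcal J}\frac{\nu_j^2z^j}{j!}. \tag{8}$$

**The Kerdock block.** By Poisson superposition,
$$Y=\sqrt z\sum_{l=1}^K|J_l|v_l+\sqrt{1-\theta}\,Z,\qquad K\sim\mathrm{Poisson}(\theta d/z).$$
Let $\mathcal F$ record $K$ and the $|J_l|$. Given $\mathcal F$, the covariance of $Y$ is $\tau I$, where
$$\tau=1-\theta+\frac zd\sum_lJ_l^2.$$
Let $D_{\mathcal F}$ be the relative entropy of the conditional law of $Y/\sqrt\tau$. Since $h(Y)\ge h(Y\mid\mathcal F)$,
$$D(Y)\le-\frac d2\mathbb E\log\tau+\mathbb E\,D_{\mathcal F}. \tag{9}$$

We have $\tau\ge1-\theta$, $\mathbb E\tau=1$, $\operatorname{Var}\tau=u/d$ and $\mathbb E|\tau-1|^3=O(d^{-3/2})$. By Taylor's theorem, the first term of (9) tends to $u/4$.

For the second term, consider the event that
$$\Big|\frac1d\sum_{l=1}^KJ_l^j-\frac{\theta\nu_j}z\Big|\le d^{-1/4}\qquad\text{for all even }0\le j\le\log\log d.$$
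Bernstein's inequality for compound Poisson sums shows that it fails with probability $d^{-\omega(1)}$. We always have $D_{\mathcal F}\le\frac d2\log(\tau/(1-\theta))$, so failure contributes $o(1)$ by Cauchy–Schwarz.

Along every sequence of outcomes in this event, $\tau\to1$ and the amplitudes $a_l=\sqrt{z/\tau}\,|J_l|$ are admissible, with $c_j=\theta\nu_jz^{j/2-1}$. Theorem 8.1 therefore bounds the limit superior of the supremum of $D_{\mathcal F}$ on the event. We conclude that
$$\limsup D(Y)\le\frac u4+\frac{\theta^2}{z^2}\sum_{j\in\mathcal J}\frac{\nu_j^2z^j}{j!}. \tag{10}$$

**Comparison.** Subtracting (10) from (8) leaves $u(u-6)/24\ge3$, which proves (7).

Now fix $\eta$ small enough that $N\,D(S)-D(Y)>5/2$, and let $\ell\to\infty$. The output of Design 2 has relative entropy $\ell D(Y)$. By Lemma 6.2, a Haar projection has expected relative entropy at least $\ell(N\,D(S)-o(1))$. Equation (1) and Lemma 2.3 give a gain of at least $2\ell\ge\alpha m$ for all large $\ell$. ∎

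*Remark.* The counterexample also applies to the noiseless criterion of maximizing $h(W\widetilde X)$ over matrices with orthonormal rows. Take $\widetilde X=\sqrt\theta\,X+\sqrt{1-\theta}\,Z$. Its coordinates are i.i.d. and symmetric, with a smooth positive density, and $W\widetilde X$ has the law of $Y_W$.

## A Proof of the One-Spike Estimate

We prove Lemma 7.2. Cauchy–Schwarz gives
$$\sum_{j\ge0}\frac{x^j}{\sqrt{j!}}\le\sqrt2\,e^{x^2}\qquad(x\ge0). \tag{11}$$

**Proof of (3).** Lemma 7.1 and (H1) give $\|M_j\|\le\sqrt{3\,j!}/d$ for $j\in\mathcal J$. The bound on $\phi_a$ follows from (11).

For a homogeneous polynomial $f$, we have $\|f\|^2=f(\partial)f$. Applying the Laplacian repeatedly to $|\xi|^{2l}$ gives
$$\|M_2^l\|^2=d^{-2l}\prod_{i=1}^l2i(d+2i-2)\le(l!)^2(2/d)^l.$$
Thus $g=a^2M_2/2$ satisfies $\|g^l/l!\|_{[2R]}\le(CR^2/\sqrt d)^l$.

Lemma 7.1 also gives $M_4-3M_2^2=-6M_2^2/(d+2)$. Expanding the hyperbolic cosine, we obtain
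$$\psi_a-1=e^{-g}\Big(\phi_a-\frac{a^4M_2^2}{4(d+2)}-\sum_{l\ge3}\frac{g^l}{l!}\Big).$$
The last two terms in parentheses have $[2R]$-norm $O(R^6d^{-3/2})$. Also, $\|e^{-g}-1\|_{[2R]}=O(R^2d^{-1/2})$. The product bound in (H1) proves the rest of (3).

**Proof of (4).** For $j\in\mathcal J$, put $H_j=d\,\mathcal HM_j/\sqrt{j!}$. By (H2),
$$|\nabla H_j|^2=\frac{d^2}{j!}\sum_{r=1}^jr\,r!\binom jr^2\,\mathcal H\big\langle T_j\otimes_rT_j,\ \xi^{\otimes(2j-2r)}\big\rangle.$$
The term $r=j$ is a constant, at most $3j$.

For $r<j$, use (H1), Lemma 7.1 and $\sqrt{(2j-2r)!}\le2^{j-r}(j-r)!$. They bound the $L^2$ norm of the $r$th term by $4r\binom jr2^{j-r}d^{-1/2}$. Summing and applying (H3),
$$\big\||\nabla H_j|^2\big\|_{L^q}\le3j+4j(3q)^jd^{-1/2}.$$
Since $H_j$ has mean zero, (H4) gives
$$\|H_j\|_{L^q}\le C\sqrt{qj}\,\big(1+(3q)^{j/2}d^{-1/4}\big).$$

Multiply by $|a|^j/\sqrt{j!}$ and sum, using $\sqrt j\le2^j$ and (11). Bound the remainder $\psi_a-1-\phi_a$ by (3) and (H3). This yields
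$$d\,\|\mathcal H\psi_a-1\|_{L^q}\le C\sqrt q\,\big(1+e^{Cq}d^{-1/4}\big)+e^{Cq}d^{-1/2}.$$
For $q\le c\log d$, with $c$ sufficiently small, the right side is $O(\sqrt q)$. ∎
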